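# A SHORT PROOF OF THE VALUE-AT-RISK GENERALIZATION BOUNDS FOR SUPPORT VECTOR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support vector regression (SVR) minimizes the *conditional value-at-risk* (CVaR) of the training residuals. Takeda, Gotoh, and Sugiyama established this and bounded the probability of a large test residual in terms of the empirical value-at-risk and CVaR. In this paper, we give a short and complete proof of their bounds. We first estimate the mean of one random variable, the uniform error of the ordinary $\ell_1$-risk. An identity for absolute values then handles all margins at once, and one concentration argument supplies the confidence level. No covering number, randomized predictor, or union bound is needed. The proof shows that the unspecified constant in the bounds can be taken to be $1$, and that their factor $\log_2(2m)$ can be removed. We finally recover the guarantee for index tracking.

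## 1. INTRODUCTION

The $\nu$-SVR algorithm [2] fits an affine function to data while letting a fraction of about $\nu$ of the samples fall outside a tube around it. Takeda, Gotoh, and Sugiyama [1] showed that it minimizes the CVaR of the absolute residuals, extending a result for classification [3] (see [4, 5] for related developments). Their main theorem [1, Theorem 4] explains why this objective is a good one. It bounds the probability that a test residual exceeds a threshold, from above and below, independently of the dimension. Our goal is a simpler proof of that theorem.

The proof in [1] rewrites regression as two classification problems and quotes a margin bound from [2], which rests on covering numbers of linear classes. Two shorter routes to margin bounds are known. The PAC-Bayesian route [6, 7] proves a bound for Gaussian randomized predictors and then removes the randomization, tuning the variance to the margin and the sample size. The Rademacher route [8, 9, 10] is the closest to ours. It applies concentration, symmetrization, and the contraction principle for Lipschitz maps to a ramp loss with a fixed margin. Since the margin here depends on the data, this has to be repeated on a grid of margins, followed by a weighted union bound and rounding to the grid. Sharper margin bounds are available through much longer arguments [11].

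We keep symmetrization and concentration from the Rademacher route, but we symmetrize only the $\ell_1$-loss, which has no margin parameter. Every ramp loss is a combination of four $\ell_1$-losses with shifted intercepts. A sample that is accurate for the $\ell_1$-loss is therefore accurate for all ramps. At least half of all samples are accurate in this sense, and with high probability a sample differs from an accurate one in only a few points. The grid, the union bound, and the rounding disappear, and contraction reduces to the fact that the maximum and minimum of two numbers add up to their sum. Beyond elementary inequalities, the only probabilistic result we quote is McDiarmid's inequality [12].

## 2. SVR AND RISK MEASURES

Let $(\boldsymbol x_i,y_i)\in\mathbb R^n\times\mathbb R$, $i\in M:=\{1,\dots,m\}$, be training samples. The loss of the regressor with parameters $(\boldsymbol w,b)$ is
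$$f(\boldsymbol w,b;\boldsymbol x,y):=|y-\langle\boldsymbol w,\boldsymbol x\rangle-b|,$$
abbreviated to $f$. We write $S$ for the training set and $P_S$ for its empirical distribution. This section fixes the remaining notation.

### 2.1. $\nu$-SVR

For $\nu\in(0,1)$ and $C'>0$, $\nu$-SVR [2] solves
$$\begin{array}{ll}\min\limits_{\boldsymbol w,b,\alpha,\boldsymbol\xi}&\frac12\|\boldsymbol w\|^2+C'\Big(\nu\alpha+\frac1m\sum_{i\in M}\xi_i\Big)\\ \text{subject to}&\xi_i+\alpha\ge f(\boldsymbol w,b;\boldsymbol x_i,y_i),\quad \xi_i\ge0,\quad i\in M.\end{array}\tag{1}$$

### 2.2. VaR and CVaR

The empirical *value-at-risk* (VaR) is
$$\alpha_{1-\nu}(\boldsymbol w,b):=\min\{\alpha:P_S\{f\le\alpha\}\ge1-\nu\}.$$
By this definition, it equals one of the training losses and satisfies
$$P_S\{f>\alpha_{1-\nu}\}\le\nu\le P_S\{f\ge\alpha_{1-\nu}\}.\tag{2}$$
With $[X]^+:=\max\{X,0\}$, the empirical CVaR is
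$$\phi_{1-\nu}(\boldsymbol w,b)=\min_\alpha\Big\{\alpha+\frac1{\nu m}\sum_{i\in M}[f(\boldsymbol w,b;\boldsymbol x_i,y_i)-\alpha]^+\Big\},\tag{3}$$
where the minimum is attained at the VaR [13]. In particular, $\phi_{1-\nu}$ is convex and $\alpha_{1-\nu}\le\phi_{1-\nu}$.

## 3. CVAR MINIMIZATION AND GENERALIZATION

In this section, we first recall the equivalence that motivates the bounds. We then state the bounds and describe the idea of the proof.

### 3.1. Equivalence of the Optimization Problems

For $C\ge0$, consider the problem
$$\min_{\|\boldsymbol w\|\le C,\ b}\ \phi_{1-\nu}(\boldsymbol w,b)\tag{4}$$
and, for $C>0$, its normalized version
$$\min_{\boldsymbol w\ne\boldsymbol 0,\ b}\ \phi_{1-\nu}\Big(\frac{C\boldsymbol w}{\|\boldsymbol w\|},\frac{Cb}{\|\boldsymbol w\|}\Big).\tag{5}$$

**Theorem 1** ([1, Theorem 3]) *Let $(\bar{\boldsymbol w},\bar b)$ be optimal for (1), and let $C=\|\bar{\boldsymbol w}\|$. Then (1) and (4) have the same optimal regressors. If $C>0$, these are also the normalized optimal regressors of (5). Moreover,*
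$$C=C'\nu\Big\|\sum_{i\in M}(\bar\lambda_i^{(1)}-\bar\lambda_i^{(2)})\boldsymbol x_i\Big\|,$$
*where $C'\nu\bar\lambda_i^{(1)}$ and $C'\nu\bar\lambda_i^{(2)}$ are optimal multipliers of the constraints $\xi_i+\alpha\mp(y_i-\langle\boldsymbol w,\boldsymbol x_i\rangle-b)\ge0$, respectively.*

This follows from the usual comparison of a penalty with a constraint [14]. We claim no novelty for the argument and include it in Appendix A for completeness.

### 3.2. Generalization Bounds

The following theorem, proved in Appendix B, contains [1, Theorem 4], where $c$ is an unspecified constant.

**Theorem 2** *Let $\delta\in(0,1)$, and let the training samples be independent with a common distribution $P$ supported in $\{\|(\boldsymbol x,y)\|\le B\}$, $B>0$. With probability at least $1-\delta$, the following hold simultaneously for all $\nu\in(0,1)$, $\theta\in\mathbb R$, $C>0$, $\|\boldsymbol w\|\le C$, and $b\in\mathbb R$:*
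$$P\{f>\theta\}\le\nu+G(\theta-\phi_{1-\nu}(\boldsymbol w,b))\quad\text{if }\phi_{1-\nu}(\boldsymbol w,b)<\theta,\tag{6}$$
$$P\{f>\theta\}\le\nu+G(\theta-\alpha_{1-\nu}(\boldsymbol w,b))\quad\text{if }\alpha_{1-\nu}(\boldsymbol w,b)<\theta,\tag{7}$$
$$P\{f>\theta\}\ge\nu-G(\alpha_{1-\nu}(\boldsymbol w,b)-\theta)\quad\text{if }\alpha_{1-\nu}(\boldsymbol w,b)>\theta.\tag{8}$$
*Here, for any $c\ge1$,*
$$G(\gamma):=2\sqrt{\frac2m\Big[\frac{\kappa}{\gamma^2}\log_2(2m)-1+\ln\frac2\delta\Big]^+},$$
$$\kappa:=4c^2(B+\theta+1)^2\{C^2+B^2(C^2+1)+1\}.$$
*On the same event, (6)–(8) also hold with $G$ replaced by*
$$H(\gamma):=\frac1{\sqrt m}\Big(\frac{16R}{\gamma}+\sqrt{\ln\frac2\delta}\Big),\qquad R:=B\sqrt{\|\boldsymbol w\|^2+1}.$$

The positive part only serves to define $G$ where the expression in [1] is not real. Since the event does not depend on $C$, the data-dependent value $C=\|\bar{\boldsymbol w}\|$ of Theorem 1 is admissible. For this value, the $\nu$-SVR solution minimizes the right-hand side of (6) whenever its CVaR is below $\theta$.

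The proof rests on three facts.

(a) The uniform error $D$ of the $\ell_1$-risk has mean at most $8B/\sqrt m$.

(b) Since $|r-s|+|r+s|=2\max\{|r|,s\}$ for $s\ge0$, the single number $D$ controls the error of every ramp loss.

(c) With probability at least $1-\delta$, replacing at most $\sqrt{m\ln(2/\delta)}$ training samples makes $D\le16B/\sqrt m$.

The point of (c) is that each replacement changes the average of a ramp by at most $1/m$, however steep the ramp is. Applying concentration to $D$ itself would multiply the confidence term by $1/\gamma$, which is too weak for (6)–(8).

Each ingredient has a history. Fact (a) is a standard Rademacher estimate [9, 10], and its removal of absolute values is a special case of the contraction principle [15]. Distances similar to $D$ appear in [16, 17]. Writing a ramp as a difference of convex losses is familiar from optimization [18]. Fact (c) is an instance of the blowing-up lemma [19], in the quantitative form found in [20]. The rate of $H$ is known for a fixed margin [9]. Our contribution is to combine (a)–(c) so that one event covers all margins, an arrangement we have not seen elsewhere.

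## 4. APPLICATION: INDEX TRACKING

In index tracking, a portfolio $\boldsymbol\pi$ is chosen so that its return $\boldsymbol{\mathcal R}^\top\boldsymbol\pi$ follows an index return $\mathcal I$. Suppose that $\|(\boldsymbol{\mathcal R},\mathcal I)\|\le B$ almost surely and that $T$ independent copies of $(\boldsymbol{\mathcal R},\mathcal I)$ are observed. We then recover [1, Corollary 5].

**Corollary 3** *Let $c\ge3$. With probability at least $1-\delta$, for all $\|\boldsymbol\pi\|\le C$, the tracking error $f=|\mathcal I-\boldsymbol{\mathcal R}^\top\boldsymbol\pi|$ satisfies (6)–(8) with $m=T$ and $\kappa=4c^2(B+\theta)^2(C^2+1)$.*

To see this, take $(\boldsymbol w,b)=(\boldsymbol\pi,0)$. The only property of $\kappa$ used in Appendix B is that $\kappa\ge32R^2$ for $\theta\ge0$, and this holds here. The bounds with $H$ apply as well.

## 5. CONCLUSIONS

We derived the VaR and CVaR generalization bounds of [1] from one expectation bound for the $\ell_1$-risk, one identity, and one concentration argument. The result has explicit constants and is uniform in the threshold, the level $\nu$, and the norm bound.

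Our error term does not shrink as $\nu\to0$, whereas the sharp margin bounds of [11] improve when few samples violate the margin. It would be interesting to obtain such bounds by an equally short argument.

## A. PROOF OF THEOREM 1

Write $\phi=\phi_{1-\nu}$. By (3), minimizing (1) over $(\alpha,\boldsymbol\xi)$ leaves $J(\boldsymbol w,b):=\frac12\|\boldsymbol w\|^2+C'\nu\,\phi(\boldsymbol w,b)$. Since $\phi$ is convex and $\|\boldsymbol w\|^2$ is strictly convex, every minimizer of $J$ has $\boldsymbol w=\bar{\boldsymbol w}$. For $\|\boldsymbol w\|\le C$, both terms on the right of
$$C'\nu\{\phi(\boldsymbol w,b)-\phi(\bar{\boldsymbol w},\bar b)\}=\{J(\boldsymbol w,b)-J(\bar{\boldsymbol w},\bar b)\}+\tfrac12\{C^2-\|\boldsymbol w\|^2\}$$
are nonnegative, and their sum vanishes exactly at the minimizers of $J$. Hence these are the solutions of (4). They satisfy $\|\boldsymbol w\|=C$, so they are also exactly the minimizers of $\phi$ on that set, which is problem (5). Finally, stationarity of the Lagrangian of (1) in $\boldsymbol w$ gives $\bar{\boldsymbol w}=C'\nu\sum_i(\bar\lambda_i^{(1)}-\bar\lambda_i^{(2)})\boldsymbol x_i$. □

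## B. PROOF OF THEOREM 2

We need McDiarmid's inequality in the following form.

**Lemma 4** [12] *Let $d$ be a measurable function of $m$ independent random elements that changes by at most $1$ when one argument is changed. For $r\ge0$, each of the events $\{d\ge\mathbb Ed+r\}$ and $\{d\le\mathbb Ed-r\}$ has probability at most $e^{-2r^2/m}$.*

Write $\boldsymbol z=(\boldsymbol x,y)$, let $Z:=\{\|\boldsymbol z\|\le B\}$, and let $Qg$ denote the mean of $g$ under a distribution $Q$. Put $\ell_{\boldsymbol u,b}(\boldsymbol z):=|\langle\boldsymbol u,\boldsymbol z\rangle-b|$. For $S=(\boldsymbol z_1,\dots,\boldsymbol z_m)\in Z^m$, define
$$\Delta_S(\boldsymbol u,b):=(P-P_S)\ell_{\boldsymbol u,b},\qquad D(S):=\sup\Delta_S-\inf\Delta_S,$$
where the extrema are over $\|\boldsymbol u\|\le1$ and $b\in\mathbb R$. For $|b|\ge B$, we have $\ell_{\boldsymbol u,b}(\boldsymbol z)=|b|-\operatorname{sign}(b)\langle\boldsymbol u,\boldsymbol z\rangle$ on $Z$, and the constant $|b|$ cancels in $\Delta_S$. So the extrema may be restricted to $|b|\le B$, which we do in (a).

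**(a) The mean of $D$.** Let $(\boldsymbol z_i')$ be an independent copy of $S$, and let $\sigma_i$ be uniform signs, independent of each other and of both samples. Jensen's inequality and the symmetry between $\boldsymbol z_i$ and $\boldsymbol z_i'$ give, for either choice of $\pm$,
$$m\,\mathbb E\sup(\pm\Delta_S)\le\mathbb E\sup\sum_i\sigma_i\{\ell_{\boldsymbol u,b}(\boldsymbol z_i')-\ell_{\boldsymbol u,b}(\boldsymbol z_i)\}\le2\,\mathbb E\sup\sum_i\sigma_i|\langle\boldsymbol u,\boldsymbol z_i\rangle-b|.$$
For bounded functions $F$ and $a$, consider the two numbers $\sup(F+a)$ and $\sup(F-a)$. The larger equals $\sup(F+|a|)$, and the smaller is at least $\sup(F-|a|)$. Thus
$$\sup(F+|a|)+\sup(F-|a|)\le\sup(F+a)+\sup(F-a).$$
Conditioning on everything but $\sigma_i$, we may therefore drop the $i$-th absolute value, for $i=1,\dots,m$ in turn. This yields
$$m\,\mathbb E\sup(\pm\Delta_S)\le2\,\mathbb E\Big\|\sum_i\sigma_i\boldsymbol z_i\Big\|+2B\,\mathbb E\Big|\sum_i\sigma_i\Big|\le4B\sqrt m,$$
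because the two sums have second moments at most $mB^2$ and $m$. Hence $\mathbb ED\le8B/\sqrt m$. By Markov's inequality, the set
$$A:=\{S\in Z^m:D(S)\le16B/\sqrt m\}$$
has probability at least $1/2$.

**(b) All ramps at once.** Given $(\boldsymbol w,b)$, let $\boldsymbol u=(-\boldsymbol w,1)$, so that $f=\ell_{\boldsymbol u,b}$ and $R=B\|\boldsymbol u\|$. For $0\le s<t$, define the ramp
$$\psi:=1+\frac{\max\{f,s\}-\max\{f,t\}}{t-s},\qquad\text{so that}\qquad \mathbf 1\{f\ge t\}\le\psi\le\mathbf 1\{f>s\}.$$
The identity $2\max\{|r|,s\}=|r-s|+|r+s|$ gives, for every $S'\in Z^m$,
$$2(t-s)(P-P_{S'})\psi=\{\Delta_{S'}(\boldsymbol u,b+s)-\Delta_{S'}(\boldsymbol u,b+t)\}+\{\Delta_{S'}(\boldsymbol u,b-s)-\Delta_{S'}(\boldsymbol u,b-t)\}.$$
Since $\Delta_{S'}$ is positively homogeneous in $(\boldsymbol u,b)$, each brace is at most $\|\boldsymbol u\|D(S')$ in absolute value. Therefore,
$$|(P-P_{S'})\psi|\le\frac{16R}{(t-s)\sqrt m}\qquad\text{for all }S'\in A.\tag{9}$$

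**(c) From probability $1/2$ to $1-\delta$.** Let $d(S)$ be the least number of entries of $S$ that must be replaced to reach $A$. Since $D$ is continuous, $A$ and the sets $\{d\le k\}$ are compact, so $d$ is measurable. Changing one entry changes $d$ by at most $1$. The lower tail in Lemma 4 gives $1/2\le\Pr\{d=0\}\le e^{-2(\mathbb Ed)^2/m}$, that is, $\mathbb Ed\le\sqrt{(m/2)\ln2}$. The upper tail then shows that, with probability at least $1-\delta$,
$$d(S)\le\sqrt{\frac m2}\Big(\sqrt{\ln2}+\sqrt{\ln\frac1\delta}\Big)\le\sqrt{m\ln\frac2\delta}.$$
Fix such an $S$ and a nearest $S'\in A$. As $0\le\psi\le1$, we have $|(P_S-P_{S'})\psi|\le d(S)/m$. Together with (9), this gives
$$|P\psi-P_S\psi|\le H(t-s)\qquad\text{for all }\boldsymbol w,\ b,\text{ and }0\le s<t.\tag{10}$$

**The bounds with $H$.** Write $\alpha=\alpha_{1-\nu}(\boldsymbol w,b)\ge0$. If $\theta<0$, then (6) and (7) are vacuous and (8) is trivial, for both $G$ and $H$. So let $\theta\ge0$. If $\alpha<\theta$, take $(s,t)=(\alpha,\theta)$ in (10) and use (2):
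$$P\{f>\theta\}\le P\psi\le P_S\{f>\alpha\}+H(\theta-\alpha)\le\nu+H(\theta-\alpha).$$
If $\alpha>\theta$, take $(s,t)=(\theta,\alpha)$:
$$P\{f>\theta\}\ge P\psi\ge P_S\{f\ge\alpha\}-H(\alpha-\theta)\ge\nu-H(\alpha-\theta).$$
This proves (7) and (8) with $H$.

**The bounds with $G$.** It remains to compare constants. Put $\gamma=|\theta-\alpha|$, $\rho=R/\gamma$, and $L=\ln(2/\delta)$. On $Z$, the loss $f$ takes the value $\alpha$ and varies by at most $2R$. So if $\gamma>2R$, then $P\{f>\theta\}$ equals $0$ in (7) and $1$ in (8), and both hold.

Now let $\gamma\le2R$, that is, $\rho\ge1/2$. Since $(B+1)^2\ge4B$ and $B^2+1\ge2B$,
$$\kappa=4c^2(B+\theta+1)^2(B^2+1)(C^2+1)\ge32R^2,$$
and hence $mG(\gamma)^2\ge256\rho^2\log_2(2m)-8+8L$. For $m=1$, this gives $G(\gamma)>1$, and there is nothing to prove. For $m\ge2$, the inequalities $8\le32\rho^2$ and $32\rho\sqrt L\le64\rho^2+4L$ give
$$mG(\gamma)^2\ge480\rho^2+8L\ge(16\rho+\sqrt L)^2=mH(\gamma)^2.$$
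Thus (7) and (8) hold with $G$.

Finally, (6) follows from (7) in both versions, because $\alpha_{1-\nu}\le\phi_{1-\nu}$ and both $G$ and $H$ are nonincreasing on $(0,\infty)$. □
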